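# ProbeBoost: Optimal Multiclass Feature Sharing from a Binary Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor for $k$ classes is cheap to evaluate when the classes share a few features. The standard ways to find such features either scan the whole pool of $d$ candidates or solve a binary problem for each of the $2^k$ subsets of classes. We determine what can be achieved with only $Q$ calls to a binary learner. For margin $\gamma$ and target error $\epsilon$, the optimal number of features is
$$\Theta\!\left(\frac{\ln(k/\epsilon)}{\gamma^2}\cdot\frac{\min\{k,\ln d\}}{\ln Q}\right),$$
for all $Q$ between a polylogarithmic threshold and a fixed power of $\min\{d,2^k\}$. In particular, $O(\ln d\,\ln k)$ calls and features suffice at constant margin and error, and each binary problem can have a size independent of $k$. The lower bound holds for every reduction, every sample size and every rule for combining the features. It shows that exponential search is needed for optimal sharing. We also prove that sharing is NP-hard to approximate within a polynomial factor, even when the binary problem is solvable exactly in polynomial time.

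## 1 Introduction

In applications such as object recognition, a classifier spends much of its time computing features. If each class has its own features, this cost is proportional to the number of classes, $k$. If features are shared, as few as $\log_2 k$ binary features may be enough. The difficulty is to find them.

Two algorithms represent the main approaches. JointBoost [23] searches over the subsets of classes that might share the next feature, and solves a binary problem for each subset. ShareBoost, due to Shalev-Shwartz, Wexler and Shashua [22], scores each feature by the $\ell_1$ norm of a column of the gradient, and comes with a sparsity guarantee. It avoids the search over subsets by scanning the features.

Scanning is possible for decision stumps. Richer pools are exponentially large, and we usually reach them through a *binary learner*, which finds a good feature for a weighted two-class problem. Binary boosting needs nothing more. The guarantee of [22], however, extends to a large pool only if its multiclass score can be maximized, and a binary learner does not maximize that score.

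In this paper we ask whether feature sharing can be reduced to binary learning, and at what price. The answer has three parts.

- **Logarithmically many binary problems suffice.** A simple algorithm, ProbeBoost, calls the learner once per round. It matches the guarantee of ShareBoost with $O(\min\{k,\ln d\})$ times as many features. With $q$ calls per round, this factor is divided by $\ln q$.
- **No reduction does better.** The trade-off is optimal up to constants. For large pools, any reduction that makes $\mathrm{poly}(k)$ calls may need $\Omega(k)$ features, even though $O(\ln k)$ Boolean features classify perfectly. Reaching $O(\ln k)$ features takes $2^{\Omega(k)}$ calls. Learned output codes are subject to this bound, and label trees to a bound that is weaker by a factor $\ln k$.
- **A barrier remains without the black box.** There are explicit pools with an exact polynomial-time learner for which it is NP-hard to tell whether $O(\ln k)$ features suffice or $k^{1/4-\zeta}$ are needed, for any fixed $\zeta>0$.

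The positive result rests on the following observation. When $k\gg\ln d$, no feature predicts a random labeling of the classes well. Still, the feature that predicts it *best* is usually informative about the classes, because a pool of size $d$ is too small for an uninformative feature to win by luck. We can therefore discard the random labeling and keep the feature.

### 1.1 Formal problem statement

An example is a pair $(x,y)\in[-1,1]^d\times[k]$, where $x$ lists the values of all features in the pool and $d,k\ge2$. A matrix $W\in\mathbb R^{k\times d}$ defines the predictor $h_W(x)=\arg\max_y (Wx)_y$, with ties going to the smallest label. It uses the features whose columns in $W$ are non-zero. As in [22], let
$$\|W\|_{\infty,1}=\sum_j\max_y|W_{y,j}|.$$
A sample or a distribution has **margin** $\gamma$ if some $W^\star$ with $\|W^\star\|_{\infty,1}\le1$ satisfies $(W^\star x)_y-(W^\star x)_{y'}\ge\gamma$ for all its examples $(x,y)$ and all $y'\ne y$.

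Let $(x_1,y_1),\dots,(x_m,y_m)$ be an i.i.d. training set. The *score* of feature $j$ on a vector $\mathbf c\in\mathbb R^m$ is
$$S_j(\mathbf c)=\sum_i c_i\,x_{i,j}.$$
A **reduction** is a randomized algorithm that receives the labels and may make two kinds of queries, adaptively.

- A **call** submits a vector $\mathbf c$. The binary learner returns an index $j$ that maximizes $|S_j(\mathbf c)|$, together with the values $x_{1,j},\dots,x_{m,j}$.
- An **inspection** names an index $j$ and receives these values.

For $\pm1$ features, a call is empirical risk minimization over the features and their negations, with labels $\mathrm{sgn}(c_i)$ and weights $|c_i|$.

The reduction outputs a predictor, which may be an arbitrary function of the features it has obtained. Both see objects only through features. We place no limit on their computation. The model includes one-vs-rest, all-pairs, output codes, label trees and the scan of ShareBoost.

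Throughout, we write
$$D=\ln\min\{d,2^k\}.$$

We use two convex losses. With $v_{i,y}=(Wx_i)_y-(Wx_i)_{y_i}$, they are
$$L(W)=\frac1m\sum_i\ln\Big(1+\sum_{y\ne y_i}e^{1+v_{i,y}}\Big),\qquad L_{\exp}(W)=\ln\Big(\frac1m\sum_i\sum_{y\ne y_i}e^{v_{i,y}}\Big).$$
The first is the loss of ShareBoost. The second is the logarithm of the pairwise exponential loss [20]. The training error of $h_W$ is at most $\exp(L_{\exp}(W))$.

### 1.2 Related Work

For every $W^\star$, ShareBoost reaches loss $L(W^\star)+\epsilon$ with $O(\|W^\star\|_{\infty,1}^2/\epsilon)$ features [22], extending [21]. In our model, one of its rounds costs $d$ inspections or $2^k$ calls. The multitask boosting algorithm of [2] also works with an explicit list of features.

Output codes [1, 9] reduce multiclass learning to binary learning. Their boosted versions [11, 19] need $O(\ln k)$ rounds if the learner has a constant edge on every dichotomy it is given. Daniely, Sabato and Shalev-Shwartz [8] showed that random dichotomies admit almost no edge once $k$ is much larger than the VC dimension of the pool, and that short random codes and random trees then fail. Theorem 1 shows that the features returned for random labelings are useful nonetheless, provided that their class weights are fitted afterwards.

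One may also try to learn the code [7] or the tree [6]. Crammer and Singer [7] proved that optimizing a discrete code for given classifiers is NP-hard. Theorem 3 limits all black-box methods that learn the classifiers and the decoder together.

The theory of multiclass boosting [4, 5, 18] assumes weak hypotheses that output labels in $[k]$, so the weak learner already solves a multiclass problem. In that setting, Brukhim et al. [5] give a trade-off between the number of calls and the accuracy of the learner. Our learner is binary, our main lower bound allows it to be exact, and the quantity we bound is the size of the final predictor.

The algorithm closest to ours is that of Joly, Wehenkel and Geurts [15]. They fit a base learner to one random projection of the residuals, and then fit a coefficient for each output. ProbeBoost is this scheme with a particular rescaling of the classes. They give a convergence proof and experiments. SketchBoost [14] uses random projections to speed up the scoring of tree splits. We know of no earlier bound of order $\ln d\,\ln k$ on the number of features for such a scheme.

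Maximizing the ShareBoost score through calls amounts to finding the $\ell_1$ radius of a convex body from an optimization oracle. Random directions achieve the best ratio possible in polynomial time, $\Theta(\sqrt{k/\ln k})$ [3, 16]. Inserted into the analysis of [22], this gives an overhead of $k/\ln k$. We borrow from these works both the random directions and the idea of hiding a long vector behind a small body. Their lower bound concerns a single greedy step, while ours concerns the test error of any predictor. We also use a standard description of Rademacher tails [17] and noisy hypotheses in the spirit of Freund [10]. The NP-hardness proof uses the list decoder of Guruswami and Sudan [12, 13].

## 2 The ProbeBoost Algorithm

Let $F$ be either $L$ or $L_{\exp}$, and let $W$ be the current matrix. For $y\ne y_i$ put $p_{i,y}=\partial F/\partial v_{i,y}$. These numbers are positive. Their sum is at most $1$, and it equals $1$ for $L_{\exp}$. Define residuals and class weights by
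$$\rho_{i,y}=p_{i,y}\ \ (y\ne y_i),\qquad \rho_{i,y_i}=-\sum_{y\ne y_i}p_{i,y},\qquad \pi_y=\sum_i|\rho_{i,y}|.\tag{1}$$
The gradient of $F$ has entries $g_{y,j}=\sum_i\rho_{i,y}x_{i,j}$. Note that $|g_{y,j}|\le\pi_y$ and $\sum_y\pi_y\le2$.

We measure a feature by the Euclidean length of its rescaled gradient column,
$$z_j=\big(g_{y,j}/\sqrt{\pi_y}\big)_{y\in[k]}.$$
The learner cannot maximize $\|z_j\|_2$ directly. It can maximize $|\langle\xi,z_j\rangle|$ for any $\xi\in\mathbb R^k$, because
$$\langle\xi,z_j\rangle=S_j(\mathbf c)\quad\text{for}\quad c_i=\sum_y\xi_y\,\rho_{i,y}/\sqrt{\pi_y}.\tag{2}$$

**Algorithm 1: ProbeBoost** (loss $F$, $T$ rounds, $q$ calls per round)

Start from $W=0$ and repeat $T$ times:

1. Compute $\rho$ and $\pi$ by (1).
2. Draw $q$ independent vectors $\xi\sim N(0,I_k)$, and make the call (2) for each.
3. Among the $q$ answers, keep the feature $j$ with the largest $\|z_j\|_2$.
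4. Set $W_{y,j}\leftarrow W_{y,j}-g_{y,j}/(4\pi_y)$ for every class $y$.
5. Set $W\leftarrow\theta W$, where $\theta\in[0,1]$ minimizes $F(\theta W)$.

The output uses at most $T$ features. Apart from the calls and the line search, a round takes $O(qmk)$ arithmetic operations.

## 3 Variants of ProbeBoost

### 3.1 Corrective Updates

Between Steps 4 and 5, the selected columns may be changed in any way that does not increase $F$. For example, they can be re-optimized as in ShareBoost. All our guarantees remain valid. For $F=L_{\exp}$, Step 5 may be omitted.

### 3.2 Small Binary Problems

The best correlation available in the call (2) can be as small as about $1/\sqrt k$, which asks much of the learner. To avoid this, take $F=L_{\exp}$ and $q=1$, and probe only a few classes. Draw $Y_1,\dots,Y_n$ independently from the distribution $\pi/2$, draw standard Gaussians $\xi_1,\dots,\xi_n$, and submit
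$$c_i=\frac1n\sum_{l=1}^n\xi_l\,\rho_{i,Y_l}/\pi_{Y_l}.\tag{3}$$

This variant only needs an **$\eta$-learner**. On each call, with probability at least $0.99$, such a learner returns a feature whose absolute score is within $\eta\|\mathbf c\|_1$ of the maximum. By Hoeffding's inequality, an $\eta$-learner is obtained by running the exact learner on $O(\eta^{-2}\ln d)$ unweighted examples, drawn in proportion to $|c_i|$ and labeled $\mathrm{sgn}(c_i)$.

## 4 Non-Linear Prediction Rules

Our training guarantees depend only on the values of the features on the sample. In them, $d$ may therefore be taken to be the number of distinct value patterns. For a Boolean pool of VC dimension $v\le m$, Sauer's lemma gives $\ln d\le v\ln(em/v)$.

As an example, split $\mathbb R^p$ into $v$ fixed cells, and let a feature apply a different decision stump in each cell. Then $\ln d=O(v\ln(pm))$. A binary call is easy, since the signed score can be maximized separately in each cell. The ShareBoost score couples the cells, and scanning the pool takes time exponential in $v$. Unions of $v$ intervals along one coordinate behave similarly, with calls answered by dynamic programming. For both pools, ProbeBoost runs in polynomial time and selects $O(v\ln(pm)\ln(k/\epsilon)/\gamma^2)$ features.

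## 5 Analysis

We now state the guarantees, whose proofs are in the appendix. The first is a bound on the number of features.

**Theorem 1.** *Let $R=4+D/\ln(2q)$ and $T\ge32\ln(1/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) Let $F=L$ and let $W^\star$ be any matrix. If $T\ge512R\,\|W^\star\|_{\infty,1}^2/\epsilon$, then $L(W)\le L(W^\star)+\epsilon$.*

*(b) Let $F=L_{\exp}$ and let the sample have margin $\gamma$. If $T\ge512R\ln(k/\epsilon)/\gamma^2$, then $h_W$ has training error at most $\epsilon$.*

The generalization bound of [22, Theorem 1] is proved uniformly over matrices with at most $T$ non-zero columns, so it applies here. With probability $1-\delta$, the test error exceeds the training error by at most
$$O\!\left(\sqrt{\frac{Tk\ln(Tk)\ln k+T\ln d+\ln(1/\delta)}{m}}\right).\tag{4}$$

Next we show that the accuracy required of the learner does not depend on $k$.

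**Theorem 2.** *Let the sample have margin $\gamma$. Run the variant (3) with $n=\lceil400\ln^2(100d)/\gamma^2\rceil$ and an $\eta$-learner, where $\eta=\gamma/(20\sqrt n)=\Theta(\gamma^2/\ln d)$. With probability at least $1-\delta$, the training error is at most $\epsilon$ after*
$$O\big(\gamma^{-2}\ln d\,\ln(k/\epsilon)+\ln(1/\delta)\big)$$
*rounds. In particular, binary problems with $O(\gamma^{-4}\ln^3d)$ examples suffice.*

The overhead $R$ cannot be avoided.

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. Let $0<\gamma\le1/2$ and $100\ln k\le Q\le e^{c_0D}$. Let the learner be exact and break ties by the smallest index. For every sample size and every reduction that makes at most $Q$ queries, there is a distribution with uniform labels on which $O(\ln k)$ features attain margin $\gamma$, and on which the following hold with probability at least $3/4$.*

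*(a) If the output uses $T$ features and has test error at most $1/2$, then*
$$T\ge c_0\,\frac{D\ln k}{\gamma^2\ln Q}.$$

*(b) If in addition $\gamma\le1/4$ and the error is at most $\epsilon\le1/2$, then $\ln k$ may be replaced by $\ln(k/\epsilon)$.*

*(c) If the output reads features adaptively, at most $T$ per object, and has test error at most $1/2$, then $T\ge c_0D/(\gamma^2\ln Q)$.*

*For $\gamma>1/4$, all features of the distribution take values in $\{\pm1\}$.*

To combine the bounds, let $T^\star(k,d,\gamma,\epsilon,Q)$ be the least $T$ with the following property. For some sample size, some reduction with $Q$ queries outputs, with probability at least $1/2$, a predictor with at most $T$ features and test error at most $\epsilon$. It must do so for every distribution of margin $\gamma$ and every exact learner.

**Corollary 1.** *There is a universal constant $C$ such that, for $\gamma\le1/4$, $\epsilon\le1/2$ and $\big(C\gamma^{-2}D\ln(k/\epsilon)\big)^2\le Q\le e^{c_0D}$,*
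$$T^\star(k,d,\gamma,\epsilon,Q)=\Theta\!\left(\frac{\ln(k/\epsilon)}{\gamma^2}\cdot\frac{\min\{k,\ln d\}}{\ln Q}\right).$$

The lower bound is Theorem 3(b). For the upper bound, use Theorem 1(b) with $q=\lfloor\sqrt Q\rfloor$, target error $\epsilon/2$ and $\delta=1/4$. Then $R=O(D/\ln Q)$ and $T\le\sqrt Q$, so at most $Q$ calls are made. Finally, apply (4) with $m$ large enough.

Thus a constant overhead requires $\min\{d,2^k\}^{\Omega(1)}$ queries. Up to the constant in the exponent, one must pay either for the scan of ShareBoost or for the subset search of JointBoost.

Our last theorem concerns algorithms that see a full description of the pool.

**Theorem 4.** *Fix $\zeta\in(0,1/4)$. A 3CNF formula can be mapped in polynomial time to a problem with $k$ equally likely objects, one per class, and a succinctly described pool of $\pm1$ features. Features can be recognized and evaluated, and calls can be answered exactly, in polynomial time. Moreover:*

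- *if the formula is satisfiable, then $O(\ln k)$ features attain margin $1/2$;*
- *if it is not, then every predictor with error at most $1/2$ reads more than $k^{1/4-\zeta}$ features on some object, even if it reads them adaptively.*

Two gaps remain. Theorem 3(c) is a factor $\ln k$ below our upper bound, and we do not know the best exponent in Theorem 4.

## 6 Feature Sharing — Illustrative Examples

In both examples each class is a single object, and the classes are equally likely. A call then amounts to a vector $a\in\mathbb R^k$, where $a_y$ is the sum of the $c_i$ over class $y$.

The first example shows why the class weights must be fitted after the call. Suppose that the pool has margin $1/2$ and that $\ln d=O(\ln^2k)$. With high probability, every feature has correlation $O(\sqrt{(\ln d)/k})$ with a random dichotomy of the classes. An analysis that credits each round with the square of this edge gives a number of rounds nearly linear in $k$. Theorem 1 shows that $O(\ln^3k)$ rounds suffice for constant error.

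The second example shows how a pool can hide its shared features, and that the accuracy in Theorem 2 is close to necessary. Call a $\pm1$ feature **narrow** if it equals $-1$ on at most $b$ classes. Let the pool consist of all narrow features and $s=\lceil50\ln k\rceil$ random dichotomies. Then $\ln d=O(b\ln k)$, and by Lemma 3 the margin is $1/2$ with high probability.

A predictor that reads $T$ narrow features, even adaptively, sees only $+1$'s on at least $k-Tb$ classes. Therefore
$$\text{accuracy}\le(Tb+1)/k.\tag{5}$$

Given a call $a$, let $B$ index its $b$ largest entries in absolute value. Let $\theta=\min_{y\in B}|a_y|$, and let $\bar a$ be $a$ clipped to $[-\theta,\theta]$. Consider the two narrow features that equal $-1$ on the positive and on the negative entries in $B$, respectively. Their scores differ by $2\sum_{y\in B}|a_y|$. So one of them has absolute score at least
$$\sum_{y\in B}|a_y|=\|a-\bar a\|_1+b\theta.$$
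It follows that every $\sigma\in\{\pm1\}^k$ satisfies
$$|\langle a,\sigma\rangle|-\max_{j\text{ narrow}}|S_j|\ \le\ |\langle\bar a,\sigma\rangle|-b\theta.\tag{6}$$

For a random $\sigma$, except with probability $2e^{-\lambda^2/2}$,
$$|\langle\bar a,\sigma\rangle|\le\lambda\|\bar a\|_2\le\lambda\sqrt{\theta\|a\|_1}\le b\theta+\frac{\lambda^2}{4b}\|a\|_1.$$
Consider a reduction that makes $Q$ calls and no inspections, and answer each call with the best narrow feature. The calls are then independent of the random dichotomies. Taking $\lambda^2=2\ln(20Qs)$, we find that with probability $0.9$ all the answers are valid for an $\eta$-learner with $\eta=\ln(20Qs)/(2b)$.

Now let $b$ be polylogarithmic in $k$ and let $Q=\mathrm{poly}(k)$. An accuracy of order $1/\ln d$ yields $\mathrm{polylog}(k)$ features by Theorem 2. An accuracy of order $\ln^2k/\ln d$ can force $k/\mathrm{polylog}(k)$ features by (5).

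## A Proofs

### A.1 Proof of Theorem 1

We first relate the progress of a round to the length of $z_j$.

**Lemma 1.** *Step 4 decreases $F$ by at least $\|z_j\|_2^2/8$. Moreover, $\|z_j\|_2^2\ge\|g_{\cdot,j}\|_1^2/2$ for every $j$.*

**Proof.** Let $u_y=-g_{y,j}/(4\pi_y)$, so that $|u_y|\le1/4$. The step changes $v_{i,y}$ by $\Delta_{i,y}=(u_y-u_{y_i})x_{i,j}\in[-1/2,1/2]$. For either loss, the inequality $\ln(1+w)\le w$ bounds the change in $F$ by $\sum_{i,\,y\ne y_i}p_{i,y}(e^{\Delta_{i,y}}-1)$. We have $e^\Delta-1\le\Delta+\Delta^2$ and $\Delta_{i,y}^2\le2u_y^2+2u_{y_i}^2$. So the change is at most
$$\sum_yu_yg_{y,j}+2\sum_y\pi_yu_y^2=-\tfrac14\|z_j\|_2^2+\tfrac18\|z_j\|_2^2.$$
The second claim follows from Cauchy–Schwarz and $\sum_y\pi_y\le2$. ∎

The next lemma shows that the winner of a random call tends to be long.

**Lemma 2.** *In each round, given the past, with probability at least $1/4$ the selected feature satisfies $\|z_j\|_2^2\ge\max_l\|z_l\|_2^2/(4R)$.*

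**Proof.** Let $z_\star$ be a longest $z_l$. For a standard Gaussian $X$ and $\lambda\ge0$, the bound $(\lambda+w)^2/2\le\lambda^2+w^2$ gives
$$\Pr[|X|\ge\lambda]\ge\frac{2e^{-\lambda^2}}{\sqrt{2\pi}}\int_0^\infty e^{-w^2}dw=\frac{e^{-\lambda^2}}{\sqrt2}.$$
At $\lambda^2=\frac12\ln(2q)$ this equals $1/(2\sqrt q)$, and $(1-1/(2\sqrt q))^q\le1/2$. Hence, with probability at least $1/2$, one of the $q$ vectors $\xi$ satisfies
$$\langle\xi,z_\star\rangle^2\ge\tfrac12\ln(2q)\,\|z_\star\|_2^2.\tag{7}$$

Let $U=2D+8\ln(2q)=2R\ln(2q)$. We claim that with probability at least $3/4$, all $q$ vectors satisfy
$$\langle\xi,z_l\rangle^2\le U\|z_l\|_2^2\quad\text{for all }l.\tag{8}$$
If $D=\ln d$, the failure probability is at most $2qd\,e^{-U/2}\le1/8$. If $D=k\ln2$, it suffices that $\|\xi\|_2^2\le U$. Since $\mathbb E\,e^{\|\xi\|_2^2/4}=2^{k/2}$, this fails with probability at most $q\,2^{k/2}e^{-U/4}\le1/4$.

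Suppose that both events hold, and let $l$ be the answer to the call in (7). Then
$$U\|z_l\|_2^2\ge\langle\xi,z_l\rangle^2\ge\langle\xi,z_\star\rangle^2\ge\tfrac12\ln(2q)\,\|z_\star\|_2^2.$$
Step 3 selects a feature at least as long as $z_l$. ∎

**Proof of Theorem 1.** Call a round *good* if the event of Lemma 2 holds. The number of good rounds stochastically dominates a $\mathrm{Binomial}(T,1/4)$ variable. It is therefore at least $T/8$, except with probability $e^{-T/32}\le\delta$. No round increases $F$. By Lemma 1, a good round decreases $F$ by at least $G^2/(64R)$, where $G=\max_l\|g_{\cdot,l}\|_1$.

(a) Let $B=\|W^\star\|_{\infty,1}$. We may assume $B>0$, since $L(W)\le L(0)$. Let $\epsilon_t$ be the value of $L(W)-L(W^\star)$ before round $t$. The initialization and Step 5 ensure that $\langle\nabla L(W),W\rangle\le0$. By convexity,
$$\epsilon_t\le\langle\nabla L(W),W-W^\star\rangle\le GB.$$
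If some $\epsilon_t\le0$, we are done. Otherwise, each good round gives $\epsilon_{t+1}\le\epsilon_t-\epsilon_t^2/(64RB^2)$, and so increases $1/\epsilon_t$ by at least $1/(64RB^2)$. The final excess loss is thus at most $512RB^2/T$.

(b) Let $W^\star$ attain margin $\gamma$. Since the $p_{i,y}$ sum to $1$,
$$G\ge-\langle\nabla L_{\exp}(W),W^\star\rangle=\sum_{i,\,y\ne y_i}p_{i,y}\big((W^\star x_i)_{y_i}-(W^\star x_i)_y\big)\ge\gamma.$$
As $L_{\exp}(0)\le\ln k$, the final training error is at most $k\exp(-\gamma^2T/(512R))\le\epsilon$. ∎

### A.2 Proof of Theorem 2

Fix a round and let $\Lambda=\ln(100d)$. Put $b_{y,j}=g_{y,j}/\pi_y\in[-1,1]$ and
$$V_j=\sum_y\frac{\pi_y}{2}\,b_{y,j}^2=\tfrac12\|z_j\|_2^2,\qquad \hat V_j=\frac1n\sum_lb_{Y_l,j}^2.$$
By Lemma 1 and the bound $G\ge\gamma$ above, some feature $\star$ has $V_\star\ge\gamma^2/4$. Given the $Y_l$, the score of feature $j$ on the call (3) is $S_j=\frac1n\sum_l\xi_lb_{Y_l,j}$. This is a centered Gaussian with variance $\hat V_j/n$. Consider the following events.

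1. $\hat V_\star\ge V_\star/2$. By Chernoff's bound, this fails with probability at most $e^{-n\gamma^2/32}\le0.01$.
2. $\hat V_j\le2V_j+\Lambda/n$ for all $j$. Since $\mathbb E\,e^{n\hat V_j}\le e^{2nV_j}$, this fails with probability at most $de^{-\Lambda}=0.01$.
3. $S_j^2\le2\Lambda\hat V_j/n$ for all $j$. This fails with probability at most $2de^{-\Lambda}=0.02$.
4. $S_\star^2\ge\hat V_\star/(3n)$. By the Gaussian bound in Lemma 2, this fails with probability at most $1/2$.
5. $\|\mathbf c\|_1\le2$. Since $\|\mathbf c\|_1\le\frac1n\sum_l|\xi_l|$, Chebyshev's inequality bounds the failure probability by $1/n\le0.01$.
6. The learner meets its guarantee. This fails with probability at most $0.01$.

With probability at least $1/4$, all six hold. Events 1 and 4 give $|S_\star|\ge\gamma/(5\sqrt n)$. By events 5 and 6, the returned feature $j$ has $|S_j|\ge\gamma/(10\sqrt n)$. Event 3 then gives $\hat V_j\ge\gamma^2/(200\Lambda)$. Event 2 and the choice of $n$ give $V_j\ge\gamma^2/(800\Lambda)$.

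By Lemma 1, such a round decreases $L_{\exp}$ by at least $\gamma^2/(3200\Lambda)$. We conclude by counting good rounds as in Theorem 1(b). ∎

### A.3 Proof of Theorem 3

We hide a few perfect features among many noisy *decoys*. The decoys must win every call, yet carry little information about the label. We need three lemmas.

**Lemma 3.** *Let $s=\lceil50\ln k\rceil$ and $\beta\in(0,1]$. Let $f_1,\dots,f_s:[k]\to\{\pm1\}$ be independent random functions with $\Pr[f_r(y)\ne f_r(y')]\ge0.45$ for all $y\ne y'$. With probability at least $1-k^{-2}$, the features $\beta f_r(y)$ attain margin $\beta/2$.*

**Proof.** By Hoeffding's inequality, a fixed pair of classes is separated by fewer than $s/4$ of the functions with probability at most $e^{-0.08s}\le k^{-4}$. If this happens for no pair, then $W^\star_{y,r}=f_r(y)/s$ attains margin $\beta/2$. ∎

The second lemma gives a set of short vectors that beats a random sign vector in any fixed direction.

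**Lemma 4.** *Let $1\le\lambda\le\sqrt n$. There is a set $\mathcal M\subset([-\frac12,\frac12]\cup\{\pm1\})^n$ of at most $e^{5n}$ vectors, each of Euclidean norm at most $3\lambda$, such that for every $a\in\mathbb R^n$ and uniform $\sigma\in\{\pm1\}^n$,*
$$\Pr\Big[|\langle a,\sigma\rangle|>\max_{\mu\in\mathcal M}\langle a,\mu\rangle\Big]\le2e^{-\lambda^2/2}.$$

**Proof.** Let $K=\{\nu:\|\nu\|_\infty\le1,\ \|\nu\|_2\le\lambda\}$. The support function of this intersection is the infimal convolution of the two support functions. So there is a decomposition $a=a'+a''$ with
$$\max_{\nu\in K}\langle a,\nu\rangle=\|a'\|_1+\lambda\|a''\|_2.$$
Hoeffding's inequality for $\langle a'',\sigma\rangle$ proves the probability bound with $K$ in place of $\mathcal M$.

Let $\Delta=1/(2\lceil\sqrt n/\lambda\rceil)$. Then $1/2$ is a multiple of $\Delta$, and $\lambda/(4\sqrt n)\le\Delta\le\lambda/(2\sqrt n)$. Round each $\nu\in K$ as follows. Replace the entries of magnitude above $1/2$ by their signs, and round the other entries away from zero to multiples of $\Delta$. Let $\mathcal M$ be the set of results.

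Since $K$ is invariant under sign changes, a maximizer $\nu$ has $a_l\nu_l\ge0$ for all $l$. Rounding therefore does not decrease $\langle a,\nu\rangle$. Each result satisfies $\|\mu\|_2\le2\lambda+\Delta\sqrt n\le3\lambda$. Hence $\mu/\Delta$ is an integer vector of $\ell_1$ norm at most $12n$. There are at most $2^n\binom{13n}{n}\le(26e)^n\le e^{5n}$ such vectors. ∎

**Lemma 5.** *Let $X_i$ be independent signs whose means $\nu_i$ lie in $[-\frac12,\frac12]\cup\{\pm1\}$. For any real $c_i$, the variable $Z=\sum_ic_i(X_i-\nu_i)$ satisfies $\Pr[Z\ge0]\ge1/12$.*

**Proof.** We may assume $\mathbb EZ^2>0$. We have
$$\mathbb E(X_i-\nu_i)^4=(1-\nu_i^2)(1+3\nu_i^2)\le3(1-\nu_i^2)^2,$$
so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $(\mathbb E|Z|)^2\ge(\mathbb EZ^2)^3/\mathbb EZ^4\ge\mathbb EZ^2/3$. Since $Z$ is centered, Cauchy–Schwarz gives
$$\Pr[Z\ge0]\ge\frac{(\mathbb E\max\{Z,0\})^2}{\mathbb EZ^2}=\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac1{12}.\qquad∎$$

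**Proof of Theorem 3.** Set
$$n=\lfloor D/7\rfloor,\qquad s=\lceil50\ln k\rceil\le Q,\qquad\lambda=\sqrt{6\ln Q}.$$
Let $\beta=2\gamma$ if $\gamma\le1/4$, and $\beta=1$ otherwise. We have $69\le Q\le e^{c_0D}$. By taking $c_0$ small, we may thus assume that $n$ and $k$ exceed any given constant and that $Q\le e^{n/20}$. In particular $\lambda\le\sqrt n$. Note also that $n\le k$ and $d\ge e^{7n}$. Let $\mathcal M$ be the set from Lemma 4.

*The construction.* Fix a partition of $[k]$ into $n$ buckets whose sizes differ by at most one. Apply independent uniform permutations of $[k]$ to it, obtaining bucket maps $\phi_1,\dots,\phi_s:[k]\to[n]$.

The *reference distribution* is defined as follows. The label $y$ is uniform. For each $r\in[s]$ and $\mu\in\mathcal M$ there are $2^n$ decoys of type $(r,\mu)$. Given $y$, all decoys are independent signs, and a decoy of type $(r,\mu)$ has mean $\beta\mu_{\phi_r(y)}$. The decoys occupy the first $d_0=s|\mathcal M|2^n\le e^{6n}$ indices. The remaining indices are *spare*. There are at least $e^{6n}$ of them, and each holds an exact copy of decoy 1.

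The *real distribution* differs in $s$ features. Draw independent uniform vectors $\sigma_1,\dots,\sigma_s\in\{\pm1\}^n$, and draw $s$ distinct spare indices uniformly. Replace the feature at the $r$-th of these indices by the *hidden feature* $\beta\sigma_r(\phi_r(y))$.

Two classes share a bucket with probability at most $(\lceil k/n\rceil-1)/(k-1)\le1/n$. Each hidden feature therefore separates them with probability at least $0.45$. By Lemma 3, the hidden features attain margin $\beta/2\ge\gamma$, except with probability $k^{-2}$.

*The decoys score well on every call.* For a call $\mathbf c$, define $a^r(\mathbf c)\in\mathbb R^n$ and $\tau_r(\mathbf c)$ by
$$a^r(\mathbf c)_l=\sum_{i:\,\phi_r(y_i)=l}c_i,\qquad\tau_r(\mathbf c)=\beta\max_{\mu\in\mathcal M}\langle a^r(\mathbf c),\mu\rangle.$$
Run the reduction on a sample from the reference distribution. We claim that with probability at least $0.95$, for every call $\mathbf c$ of this run and every $r$, some decoy has score at least $\tau_r(\mathbf c)$.

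The calls depend on earlier answers, so we take a union bound over transcripts. Condition on the bucket maps, the labels and the coins of the reduction. The values of the decoys on the sample are then independent.

Fix a sequence $J$ of fewer than $Q$ decoys. Answer the $l$-th query of the reduction with the values of decoy $J_l$, and also with the index $J_l$ if the query is a call. Let $\mathbf c^J$ be the next query. If it is undefined or is not a call, put $\mathbf c^J=0$.

The vector $\mathbf c^J$ depends only on the values of the decoys in $J$. Condition on these values, fix $r$, and let $\mu$ attain $\tau_r(\mathbf c^J)$. At least $2^n-Q$ decoys of type $(r,\mu)$ lie outside $J$. Their scores are independent and have mean $\tau_r(\mathbf c^J)$. Lemma 5 applies to them, because $\beta\le1/2$ or $\beta=1$. So all these scores fall below their mean with probability at most $e^{-(2^n-Q)/12}$.

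There are at most $d_0^Q$ sequences $J$. The total failure probability is therefore at most
$$s\exp\big(6nQ-(2^n-Q)/12\big)\le0.05,$$
since $Q\le e^{n/20}$ and $n$ is large. In the reference run, every inspection reveals the values of a decoy. Every call returns a decoy, by the tie-breaking rule. So every call of the run is one of the vectors $\mathbf c^J$, and the claim follows.

*The hidden features are never found.* Couple the real run to the reference run by using the same labels, decoys and coins. The vectors $\sigma_r$ and the hidden indices are independent of the reference run.

On a call $\mathbf c$ of the reference run, the $r$-th hidden feature would score $\beta\langle a^r(\mathbf c),\sigma_r\rangle$. By Lemma 4, the absolute value of this score exceeds $\tau_r(\mathbf c)$ with probability at most $2Q^{-3}$. Summing over calls and over $r$ gives at most $2/Q\le0.03$. Also, the reference run inspects a hidden index with probability at most $Qs\,e^{-6n}\le0.01$.

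If none of these failures occurs, the two runs coincide. This follows by induction on the queries, since ties are resolved in favor of decoys. Thus, with probability at least $3/4$, the margin is at least $\gamma$ and the reduction obtains only decoys and their copies. By averaging, we can fix a real distribution of margin $\gamma$ for which the latter event has probability at least $3/4$.

It remains to bound the accuracy of an arbitrary predictor that reads only decoys. We may assume that it is deterministic and never reads a decoy twice. Let $\hat y$ be its output, and let $\nu_{j,y}$ be the mean of decoy $j$ on class $y$. Buckets have size at most $2k/n$, so
$$\frac1k\sum_y\nu_{j,y}^2\le\kappa,\qquad\text{where}\quad\kappa=\frac{18\beta^2\lambda^2}{n}=O\!\left(\frac{\gamma^2\ln Q}{D}\right).\tag{9}$$
Let $P_y$ be the law of the decoys given class $y$. Let $P_0$ be the law under which they are independent uniform signs, and let $\mathbb E_0$ be the corresponding expectation.

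*Part (a).* Let $I$ be the set of $T$ decoys used, and put $E_y=\sum_{j\in I}\nu_{j,y}^2$. By (9), the average of $E_y$ over $y$ is at most $T\kappa$. On these decoys, the density of $P_y$ with respect to $P_0$ is
$$Z_y=\prod_{j\in I}(1+\nu_{j,y}x_j),$$
and $\mathbb E_0Z_y^2=\prod_{j\in I}(1+\nu_{j,y}^2)\le e^{E_y}$. By Cauchy–Schwarz,
$$P_y[\hat y=y]\le\sqrt{e^{E_y}\,P_0[\hat y=y]}.$$
The fraction of classes with $E_y>\frac12\ln k$ is at most $2T\kappa/\ln k$. Since $\sum_yP_0[\hat y=y]=1$, the other classes contribute at most $k^{1/4}\cdot k^{-1/2}$ to the accuracy. So the accuracy is at most $2T\kappa/\ln k+k^{-1/4}$. For $k\ge256$, accuracy $1/2$ requires $8T\kappa\ge\ln k$.

*Part (b).* Here $|\nu_{j,y}|\le1/2$, so
$$\mathbb E_0[1/Z_y]=\prod_{j\in I}(1-\nu_{j,y}^2)^{-1}\le e^{2E_y}.$$
By Cauchy–Schwarz, $P_y[\hat y\ne y]\ge e^{-2E_y}P_0[\hat y\ne y]^2$. At least $k/2$ classes have $E_y\le2T\kappa$, and at most one class has $P_0[\hat y\ne y]<1/2$. The error is therefore at least $e^{-4T\kappa}/16$. Together with part (a), this gives
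$$16T\kappa\ge\ln\frac{k}{16\epsilon}\ge\frac12\ln\frac k\epsilon.$$

*Part (c).* The predictor is a decision tree of depth at most $T$. Fix $y$. Stop the walk in the tree early if reading the next decoy would raise the sum of $\nu_{j,y}^2$ along the path above $1$. Let $A_y$ be the event that the walk stops early or reaches a leaf labeled $y$. Let $Z_y$ be the product of $1+\nu_{j,y}x_j$ over the decoys read. It is the density of the stopped walk under $P_y$ with respect to $P_0$.

Under $P_0$, the running product of $(1+\nu_{j,y}x_j)^2/(1+\nu_{j,y}^2)$ is a martingale with mean $1$. The product of its denominators never exceeds $e$, so $\mathbb E_0Z_y^2\le e$. Hence
$$P_y[\hat y=y]\le P_y[A_y]\le\sqrt{e\,P_0[A_y]}.$$
By (9), each root-to-leaf path is stopped early for at most $kT\kappa$ classes. So $\sum_yP_0[A_y]\le kT\kappa+1$, and the accuracy is at most $\sqrt{e(T\kappa+1/k)}$. Accuracy $1/2$ therefore requires $T\kappa\ge0.08$.

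Substituting the value of $\kappa$ from (9) proves all three parts. ∎

### A.4 Proof of Theorem 4

We use the weighted polynomial reconstruction algorithm of Guruswami and Sudan [12] in the following form. Let $\mathbb F$ be a finite field, let $1\le r<|\mathbb F|$, and let $w(\alpha,z)$ be non-negative integer weights on $\mathbb F^2$. In time polynomial in $|\mathbb F|$ and the total weight, one can list all polynomials $P$ of degree at most $r$ such that
$$\sum_\alpha w(\alpha,P(\alpha))>2\sqrt{r\sum_{\alpha,z}w(\alpha,z)^2}.\tag{10}$$

*The construction.* Let the formula have $n$ variables, where $n$ may be assumed large. Let $N$ be the least power of two with $N\ge n^{1/\zeta}$. Let $\mathbb F$ be the field of size $N$, and let $\mathrm{Tr}$ be its trace to $\mathbb F_2$. The classes are the pairs $(\alpha,u)\in\mathbb F^2$ with $u\ne0$, so $k=N(N-1)$.

Put $b=\lceil3\sqrt{(n+1)N^3}\rceil$. The pool contains all narrow features of Section 6 for this $b$. It also contains the feature
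$$\sigma_P(\alpha,u)=(-1)^{\mathrm{Tr}(uP(\alpha))}$$
for every polynomial $P$ of degree at most $n+1$ whose coefficients of $X^2,\dots,X^{n+1}$ form a satisfying $0/1$ assignment. All these features can be recognized and evaluated in polynomial time.

*Satisfiable formulas.* Fix a satisfying assignment, and draw the two lowest coefficients $P_0,P_1$ uniformly from $\mathbb F$. For distinct classes $(\alpha,u)$ and $(\alpha',u')$, the element $uP(\alpha)+u'P(\alpha')$ is an affine function of $(P_0,P_1)$. Its linear part is $(u+u',\,u\alpha+u'\alpha')$, which is non-zero because $u\ne0$. So the element is uniform, and $\sigma_P$ separates the two classes with probability $1/2$. By Lemma 3, $O(\ln k)$ such features attain margin $1/2$.

*Unsatisfiable formulas.* The pool contains only narrow features. By (5), accuracy $1/2$ requires
$$T\ge\frac{k/2-1}{b}=\Omega\big(k^{1/4}/\sqrt n\big).$$
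Since $\sqrt n=O(k^{\zeta/4})$, this exceeds $k^{1/4-\zeta}$ for large $n$.

*The exact learner.* Let $a$ be a rational call, and define $\theta$ and $\bar a$ as in Section 6. The best narrow feature is found by sorting. By (6), a feature $\sigma_P$ can beat it only if $\theta>0$ and $|\langle\bar a,\sigma_P\rangle|>b\theta$. For $\theta>0$, define
$$f(\alpha,z)=\frac1\theta\sum_{u\ne0}\bar a_{\alpha,u}(-1)^{\mathrm{Tr}(uz)},\qquad w(\alpha,z)=\lfloor|f(\alpha,z)|\rfloor.$$
Parseval's identity gives $\sum_zf(\alpha,z)^2\le N^2$ for each $\alpha$, so $\sum_{\alpha,z}w(\alpha,z)^2\le N^3$. If $\sigma_P$ beats the narrow features, then
$$\sum_\alpha w(\alpha,P(\alpha))\ge\frac{|\langle\bar a,\sigma_P\rangle|}{\theta}-N>b-N\ge2\sqrt{(n+1)N^3}.$$
Thus $P$ satisfies (10) with $r=n+1$.

The learner lists all polynomials that satisfy (10), and discards those that do not encode a satisfying assignment. It returns the best of the remaining features and the best narrow feature. This takes polynomial time and yields an exact maximizer. ∎
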